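# Sharp Needle Counts for Cost Descent in Underactuated Systems of Any Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many needle variations are needed to guarantee a decrease of the objective for smooth control-affine systems with unconstrained inputs. Suppose that the Lie brackets of length at most $r$ of the control vector fields span the state space, where $r\ge2$, and that the cost gradients do not vanish identically along the default trajectory. Then $\max\{2,2r-4\}$ needles suffice, in every dimension. Brackets with one drift factor may be counted toward the span under a condition on the cost at the final state. Needles of small total size $L$ lower the cost by an amount of order $L^2$ for $r=2$, $L^4$ for $r=3$, and $L^{2r-4}$ for $r\ge4$. An analytic driftless system with $\max\{2,r-1\}$ inputs and quadratic cost shows that the number of needles is optimal, and that the order is optimal for that number. The case $r=2$ corrects a single-needle theorem of Mamakoukas, MacIver and Murphey. For driftless systems and objectives with compact sublevel sets, the construction gives a sampled feedback that converges to the critical set of the objective.

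## 1 Introduction

An underactuated system has directions in which no input moves it directly. It reaches them by combining inputs whose flows do not commute. Sinusoidal steering (Murray and Sastry, 1993) and piecewise constant planning (Lafferriere and Sussmann, 1993) use this effect to produce a prescribed displacement. A cost-based feedback controller needs less: at each step it only has to find an action that lowers its objective.

### 1.1 Needle Variations and the Number of Switches

A needle variation replaces the default control by a constant on a short interval. Sequential action control (Ansari and Murphey, 2016) selects that constant from the first-order sensitivity of the cost (Egerstedt et al., 2006). It stalls when the adjoint is orthogonal to the control vector fields $h_i$.

Mamakoukas, MacIver and Murphey (2018) added the second-order sensitivity. Their Theorem 1 asserts that one needle lowers the cost of any trajectory other than the unconstrained minimizer, provided that $h_i$, $[h_i,h_j]$ and $[g,h_i]$ span the state space, where $g$ is the drift. They leave higher-order brackets as an open problem.

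That theorem needs two corrections before it can be extended. First, one needle is not enough, even for the differential drive (Section 5.1). The proof of their Proposition 5 fixes all but one input at the default value and later treats those inputs as free. Second, drift brackets can be counted only under a hypothesis on the cost (Section 5.3). The question is therefore how many needles guarantee descent when brackets of length $r$ are required.

### 1.2 Paper Contribution and Structure

For $r\ge2$ put
$$
\kappa(r)=\max\{2,\,2r-4\},\qquad 
\mu(r)=\begin{cases}2r-2,& r=2,3,\\ 2r-4,& r\ge4.\end{cases}
$$
We assume smooth data and unconstrained inputs. Theorem 1 shows that $\kappa(r)$ needles of small total size $L$ lower the cost by at least $cL^{\mu(r)}$, whenever the adjoint fails to annihilate some bracket of the $h_i$ of length at most $r$. Theorem 2 shows that, in the worst case, $\kappa(r)-1$ needles give no decrease at all, whatever their amplitudes, durations and application times. It also shows that the exponent $\mu(r)$ cannot be lowered for $\kappa(r)$ needles.

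The extremal systems have $\max\{2,r-1\}$ inputs. For a fixed number of inputs, Theorem 3 determines the count up to a factor that tends to two as $r\to\infty$.

Section 2 reviews earlier work. Section 3 gives the descent theorem and its sharpness. Section 4 derives a feedback law for driftless systems, and Section 5 works through examples. The longer proofs are in the Appendix.

## 2 Existing Methods for Controllable Systems

### 2.1 Variations Along Lie Brackets

Bracket conditions for optimality go back to Goh (1966) and Krener (1977). For unbounded controls, Chittaro and Stefani (2016) and Aronna, Motta and Rampazzo (2020) proved that the adjoint of a minimizer annihilates all iterated brackets of the control fields. The existence of *some* descent variation in the setting of Theorem 1 is thus known.

Aronna et al. realize a bracket by a commutator of flows, as do Fusco, Motta and Rampazzo (2023) in their stabilizing feedback. A nested bracket of length $r$ then takes $3\cdot2^{r-1}-2$ constant pieces. Falbel and Koseleff (1999) study the shortest polygons that close up in a free nilpotent group, but descent does not require the path to close. Tsinias and Theodosis (2014) obtain descent with two constant inputs under particular Lie algebraic conditions on single-input systems.

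### 2.2 Counting Constant Pieces

The argument of Krener (1974) reaches a neighborhood of the initial state with $2N$ flows, for a driftless bracket-generating system in dimension $N$. This bound grows with $N$ when $r$ is fixed. Another classical device, which underlies the orbit theorem of Sussmann (1973), is to follow several flows, make a small move, and retrace the flows. Applied directly, it gives $2r-1$ needles. Our upper bound refines this device.

For the lower bound we use the signed volume of a path (Diehl and Reizenstein, 2019; Améndola et al., 2023), in the Pfaffian form that goes back to de Bruijn (1955). Lotter and Preiß (2026) describe all linear relations among the signature tensors of paths with a given number of segments. The tensor facts used for Theorem 3 belong to that theory, and we include short proofs. Theorem 2 needs a different tool, because no such relation exists in degree $r$ once there are $r$ segments. We use a quadratic inequality instead. A related failure of quadratic costs, in model predictive control, was found by Müller and Worthmann (2017).

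To our knowledge, neither the exact count $\kappa(r)$ nor the exponent $\mu(r)$ was previously known.

## 3 Needle Variation Controls Based on Brackets of Any Length

We first differentiate the cost at a sequence of needles that retraces itself. We then identify the brackets that this derivative detects, deduce descent, and state the matching lower bounds.

### 3.1 Cost Gradient at a Retraced Sequence

Consider a state $x\in\mathbb R^N$ with fixed initial value, a control $u\in\mathbb R^M$, and
$$
\dot x=g(x)+h(x)u=g(x)+\sum_{i=1}^M h_i(x)u_i,\qquad 
J(u)=\int_{t_o}^{t_f}l(x(t))\,dt+m(x(t_f)).\tag{1}
$$

**Assumption 1.** The fields $g,h_i$ and the costs $l,m$ are $C^\infty$.

**Assumption 2.** The default control $v$ is bounded and piecewise continuous, and its trajectory $x(\cdot)$ exists on $[t_o,t_f]$.

The adjoint of the default trajectory solves
$$
\dot\rho=-Dl^T-D_x(g+hv)^T\rho,\qquad \rho(t_f)=Dm(x(t_f))^T.\tag{2}
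$$

**Definition 1.** A *$k$-needle variation* of $v$ is a control $u$ that is constant on each of at most $k$ disjoint intervals and equals $v$ elsewhere. Its *size* is $\int|u-v|\,dt$.

We use the convention $[X,Y]=DY\,X-DX\,Y$. Let $\mathcal B_r$ be the set of brackets $[h_{i_1},[h_{i_2},\dots,h_{i_j}]]$ of length $1\le j\le r$. By the Jacobi identity, every other bracket of the $h_i$ of length at most $r$ is a linear combination of these. The system has *step at most $r$* at a point if $\mathcal B_r$ spans $\mathbb R^N$ there. The letters $c,C$ denote positive constants that may change from line to line.

For $a\in\mathbb R^M$, let $h_a=ha$, let $\phi_a$ be the time-one flow of $h_a$, and put $\operatorname{ad}_aY=[h_a,Y]$. The pullback of a field $Y$ is $\phi^*Y=(D\phi)^{-1}Y\circ\phi$. A list $\mathbf w=(w_1,\dots,w_k)$ of small vectors in $\mathbb R^M$ has size $\sum|w_i|$ and defines the map
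$$
E_{\mathbf w}=\phi_{w_k}\circ\dots\circ\phi_{w_1}.
$$

**Proposition 1.** *Let $W$ be a smooth function near $\xi$, put $p=DW(\xi)^T$, and define*
$$
G(w_1,\dots,w_i;b)=\int_0^1p^T\big(\phi_{w_1}^*\cdots\phi_{w_{i-1}}^*\phi_{tw_i}^*h_b\big)(\xi)\,dt .
$$
*If $E_{\mathbf w}$ is the identity near $\xi$, then $G(w_1,\dots,w_i;b)$ is the derivative of $W(E_{\mathbf w}(\xi))$ with respect to $w_i$ in the direction $b$. The Taylor series of $G$ at $w_1=\dots=w_i=0$ is*
$$
\sum_{n_1,\dots,n_i\ge0}\frac{p^T\operatorname{ad}_{w_1}^{n_1}\cdots\operatorname{ad}_{w_i}^{n_i}h_b(\xi)}{n_1!\cdots n_{i-1}!\,(n_i+1)!}.\tag{3}
$$

*Proof.* Variation of constants gives
$$
\partial_s\phi_{a+sb}\big|_{s=0}=D\phi_a\int_0^1\phi_{ta}^*h_b\,dt .
$$
By the chain rule, the derivative of $E_{\mathbf w}(\xi)$ with respect to $w_i$ in the direction $b$ is
$$
DE_{\mathbf w}(\xi)\int_0^1\big(\phi_{w_1}^*\cdots\phi_{w_{i-1}}^*\phi_{tw_i}^*h_b\big)(\xi)\,dt,
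$$
and $DE_{\mathbf w}(\xi)=I$. The series follows by repeated use of $\frac{d}{dt}\phi_{ta}^*Y=\phi_{ta}^*\operatorname{ad}_aY$. ∎

### 3.2 Dependence on the Lie Bracket Structure

By (3), one needle supplies every power of one operator $\operatorname{ad}_a$. A bracket of length $r$ contains $r-1$ such operators, which suggests $r-1$ outgoing needles. The Jacobi identity saves one. Put
$$
d=\max\{1,r-2\},\qquad\text{so that}\qquad \kappa(r)=2d.
$$

**Proposition 2.** *For $2\le j\le r$, each bracket of the $h_i$ of length $j$ is a linear combination of fields*
$$
\operatorname{ad}_{a_1}^{n_1}\cdots\operatorname{ad}_{a_d}^{n_d}h_b,\qquad n_1+\dots+n_d=j-1,\quad n_i\ge0,\quad n_d\ge1.\tag{4}
$$
*The coefficients and the vectors $a_i,b\in\mathbb R^M$ do not depend on the system.*

*Proof.* The case $j=2$ is immediate. Let $j\ge3$. Work in the free Lie algebra on $h_1,\dots,h_M$, modulo the linear span of the elements (4). Consider the multilinear map
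$$
T(b_1,\dots,b_j)=\operatorname{ad}_{b_1}\cdots\operatorname{ad}_{b_{j-1}}h_{b_j}.
$$
If $b_i=b_{i+1}$ for some $i\le j-2$, the operators group into $j-2\le d$ powers, so $T=0$ in the quotient. If $b_{j-1}=b_j$, then $T=0$ as well. Hence $T$ is alternating in all $j$ arguments.

The three cyclic permutations of the last three arguments are even, so they leave $T$ unchanged. By the Jacobi identity, the sum of these three values is zero. Thus $3T=0$. ∎

For $a=(a_1,\dots,a_d)\in(\mathbb R^M)^d$ and $b\in\mathbb R^M$, define a list of $2d$ vectors by
$$
\mathbf w(a,b)=\begin{cases}(a_1+b,\,-a_1),& d=1,\\[2pt] (a_1,\dots,a_{d-2},\;a_{d-1}-b,\;a_d+b,\;-a_d,\dots,-a_1),& d\ge2.\end{cases}\tag{5}
$$
At $b=0$ the list retraces itself. For $d\ge2$ its entries sum to zero for every $b$, and this improves the order of descent.

Fix a finite set $\mathcal A$ of $d$-tuples of vectors of norm at most one, such that no nonzero polynomial of degree at most $r-1$ on $(\mathbb R^M)^d$ vanishes on all of $\mathcal A$. A product grid with $r$ values in each coordinate has this property.

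**Definition 2.** Given $L\ge0$, put $\epsilon=L/(2d+2)$. The *candidates at level $L$* are the one-entry lists $(sb)$ and the lists $\mathbf w(\epsilon a,sb)$, where $a\in\mathcal A$, $b\in\{\pm e_1,\dots,\pm e_M\}$ and $0\le s\le\epsilon$.

Every candidate has at most $\kappa(r)$ entries and size at most $L$.

### 3.3 Existence of Control Solutions

The following estimate is the main step. It is uniform in the state, as Section 4 will require.

**Proposition 3.** *Let $W$ be smooth near a compact set $K$, and let $\theta>0$. There are $c,L_0>0$ with the following property. Suppose that $\xi\in K$ and that $p=DW(\xi)^T$ satisfies*
$$
\max_{B\in\mathcal B_r}|p^TB(\xi)|\ge\theta|p|.
$$
*Then for every $0<L\le L_0$, some candidate $\mathbf w$ at level $L$ satisfies*
$$
W(E_{\mathbf w}(\xi))\le W(\xi)-c\,|p|^2L^{\mu(r)}.
$$

*Proof.* Write $\mu=\mu(r)$ and assume $\epsilon\le1$. All constants below are uniform in $\xi\in K$, and $|p|$ is bounded on $K$. Let $\sigma_j$ be the largest value of $|p^TB(\xi)|$ over $B\in\mathcal B_r$ of length $j$.

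Suppose first that $\sigma_1\ge\theta|p|$. For a suitable $b=\pm e_i$,
$$
W(\phi_{sb}(\xi))-W(\xi)\le-\theta|p|s+Cs^2 .
$$
Taking $s=\gamma|p|\epsilon$ with a small constant $\gamma$ gives a decrease of at least $c|p|^2\epsilon\ge c|p|^2\epsilon^\mu$.

In the remaining case,
$$
\Gamma:=\sum_{j=2}^r\sigma_j\epsilon^{j-1}\ge\theta|p|\epsilon^{r-1}.\tag{6}
$$
Put $\Psi(a,b)=W(E_{\mathbf w(a,b)}(\xi))-W(\xi)$, so that $\Psi(a,0)=0$.

*First derivative.* By Proposition 1,
$$
D_b\Psi(a,0)\,b=G(a_1,\dots,a_d;b)-G(a_1,\dots,a_{d-1};b),
$$
where the last term is absent if $d=1$. Let $Q_b(a)$ be the Taylor polynomial of degree $r-1$ of $a\mapsto D_b\Psi(\epsilon a,0)b$. Since $G$ is linear in $p$, the remainder is at most $C|p|\epsilon^r\le C\epsilon\Gamma$ for $a\in\mathcal A$ and $|b|=1$.

The term $G(a_1,\dots,a_{d-1};b)$ does not involve $a_d$. So by (3), when $n_d\ge1$, the part of $Q_b$ of multidegree $(n_1,\dots,n_d)$ is a fixed positive multiple of
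$$
\epsilon^{n_1+\dots+n_d}\,p^T\operatorname{ad}_{a_1}^{n_1}\cdots\operatorname{ad}_{a_d}^{n_d}h_b(\xi).
$$
Let $B$ be a bracket of length $2\le j\le r$. By Proposition 2, the number $\epsilon^{j-1}p^TB(\xi)$ is a fixed linear functional of $(Q_{e_1},\dots,Q_{e_M})$. The maximum modulus on $\mathcal A$ is a norm on polynomials of degree at most $r-1$. Therefore
$$
\Gamma\le C\max_i\max_{a\in\mathcal A}|Q_{e_i}(a)|.
$$
For small $L_0$ the remainder is absorbed. We obtain $a\in\mathcal A$, $b=\pm e_i$ and a uniform constant $c_1>0$ with
$$
D_b\Psi(\epsilon a,0)\,b\le-c_1\Gamma.\tag{7}
$$

*Second derivative.* We claim that, when all arguments have norm at most $\epsilon$,
$$
\|D_b^2\Psi\|\le C\Lambda,\qquad 
\Lambda=\begin{cases}1,&d=1,\\ \sigma_3\epsilon+\epsilon^2,&d\ge2.\end{cases}\tag{8}
$$
For $d=1$ this follows from smoothness. For $d\ge2$, the list $\mathbf w(0,b)$ consists of $-b$, $b$ and zeros, so its map is the identity. Hence $\Psi(0,b)=0$, and both $D_b^2\Psi$ and $D_b^3\Psi$ vanish at $(0,0)$.

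Proposition 1 also applies to the list $\mathbf w(0,b)$. It expresses $D_a\Psi(0,b)a'$ as a signed sum of terms $G(\,\cdots;a_i')$ whose leading arguments lie in $\{0,\pm b\}$. By (3), the part of this sum that is quadratic in $b$ is a combination of the numbers $p^T\operatorname{ad}_b^2h_{a_i'}(\xi)$. Thus $\|D_aD_b^2\Psi(0,0)\|\le C\sigma_3$. Taylor's formula for $D_b^2\Psi$ now gives (8).

*Choice of $s$.* For the pair $(a,b)$ in (7) and $0\le s\le\epsilon$,
$$
\Psi(\epsilon a,sb)\le-c_1\Gamma s+C\Lambda s^2 .
$$
Take $s=\gamma|p|\epsilon^{\mu-r+1}$. Since $\mu\ge r$, we have $s\le\epsilon$ for small $\gamma$. If $d=1$, then (6) gives $\Lambda s=\gamma|p|\epsilon^{r-1}\le C\gamma\Gamma$. If $d\ge2$, then $r\ge4$ and
$$
\Lambda s=\gamma|p|\sigma_3\epsilon^{r-2}+\gamma|p|\epsilon^{r-1}\le C\gamma\Gamma .
$$
For small fixed $\gamma$ we conclude that
$$
\Psi(\epsilon a,sb)\le-\tfrac12c_1\Gamma s\le-\tfrac12c_1\theta\gamma\,|p|^2\epsilon^{\mu}.\qquad ∎
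$$

To apply this estimate we need a bracket that the adjoint does not annihilate. Either of the following conditions supplies one.

**(A)** The set $\mathcal B_r$ spans $\mathbb R^N$ at each point of the default trajectory. Moreover, $Dm(x(t_f))\ne0$, or $Dl(x(t))\neq0$ for some $t$.

**(B)** The set $\mathcal B_r\cup\{[g,B]:B\in\mathcal B_{r-1}\}$ spans $\mathbb R^N$ at $x(t_f)$. At that point, $Dm\ne0$ and $Dl=\delta\,Dm$ for some $\delta\in\mathbb R$.

For $r=2$, the spanning condition in (B) is that of Mamakoukas et al. (2018). Proportional running and terminal weights appear in their appendix, in an argument at the final time that we adapt here. The proportionality is automatic when $l=0$.

**Proposition 4.** *Under (A) or (B), there are $\tau\in[t_o,t_f]$ and $B\in\mathcal B_r$ with*
$$
\rho(\tau)^TB(x(\tau))\neq0.\tag{9}
$$

*Proof.* If $\rho\equiv0$, then (2) gives $Dm(x(t_f))=0$ and $Dl(x(t))\equiv0$. So under (A) the adjoint is nonzero at some time, and the spanning condition gives (9).

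Assume (B), and suppose that (9) fails for all $\tau$ and $B$. For $B\in\mathcal B_{r-1}$ and almost every $t$,
$$
0=\frac d{dt}\,\rho^TB=\rho^T[g,B]+\sum_iv_i\,\rho^T[h_i,B]-Dl\,B .
$$
The sum vanishes because $[h_i,B]\in\mathcal B_r$. By continuity, $\rho^T[g,B]=Dl\,B$ at $t_f$, where the right side equals $\delta\rho^TB=0$. The nonzero vector $\rho(t_f)$ is then orthogonal to a spanning set, a contradiction. ∎

**Theorem 1.** *Let $r\ge2$ and let Assumptions 1 and 2 hold. Suppose that (9) holds for some $\tau$ and some $B\in\mathcal B_r$, as it does under (A) or (B). Then there are $c,L_0>0$ such that, for every $0<L\le L_0$, some $\kappa(r)$-needle variation $u$ of size at most $L$ satisfies*
$$
J(u)\le J(v)-c\,L^{\mu(r)} .
$$
*The needles can be taken consecutive, with arbitrarily small total duration.*

*Proof.* Condition (9) is open in $\tau$. We may therefore assume that $\tau\in(t_o,t_f)$ and that $v$ is continuous near $\tau$.

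Let $W(t,\xi)$ be the cost incurred on $[t,t_f]$ by applying $v$ from the state $\xi$. Near $(\tau,x(\tau))$, this function is $C^1$, it is smooth in $\xi$, and $D_\xi W$ is Lipschitz. It satisfies
$$
\partial_tW+D_\xi W\,(g+hv)+l=0,\qquad D_\xi W(t,x(t))=\rho(t)^T.\tag{10}
$$
Apply Proposition 3 to $W(\tau,\cdot)$ with $K=\{x(\tau)\}$, at level $L/2$. This gives a list $\mathbf w=(w_1,\dots,w_k)$ with $k\le\kappa(r)$ and
$$
W(\tau,E_{\mathbf w}(x(\tau)))-W(\tau,x(\tau))\le-2cL^{\mu(r)}.\tag{11}
$$

Divide $I=[\tau,\tau+\lambda)$ into $k$ equal intervals, and let $w(t)=kw_i/\lambda$ on the $i$th one. Set $u=v(\tau)+w$ on $I$ and $u=v$ elsewhere. Let $\tilde x$ be the trajectory of $u$. Let $\hat x$ solve $\dot{\hat x}=h(\hat x)w$ with $\hat x(\tau)=x(\tau)$, so that $\hat x(\tau+\lambda)=E_{\mathbf w}(x(\tau))$.

Since $\int_I|w|\,dt\le L/2$, both curves stay near $x(\tau)$ on $I$ when $L$ and $\lambda$ are small. Gronwall's inequality gives $|\tilde x-\hat x|\le C\lambda$ on $I$. By (10),
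$$
J(u)-J(v)=\int_ID_\xi W(t,\tilde x)\,h(\tilde x)\,(u-v)\,dt .
$$
The left side of (11) equals $\int_ID_\xi W(\tau,\hat x)h(\hat x)w\,dt$. Comparing the two integrals gives
$$
J(u)-J(v)\le-2cL^{\mu(r)}+C\lambda L+C\int_I|v(t)-v(\tau)|\,dt.\tag{12}
$$
The size of $u$ is at most $L/2+\int_I|v(t)-v(\tau)|\,dt$. Both required bounds hold for all sufficiently small $\lambda$. ∎

### 3.4 Sharpness of the Count and of the Order

**Theorem 2.** *For each $r\ge2$ there is a real-analytic driftless system on some $\mathbb R^N$, with $\max\{2,r-1\}$ inputs and step at most $r$ everywhere, that has the following property. Take any horizon, $v=0$ and $l=m=\frac12|x|^2$. There are initial states $x_0\ne0$, arbitrarily close to $0$, for which (A) and (B) both hold and:*

1. *every $(\kappa(r)-1)$-needle variation, of any size, satisfies $J(u)\ge J(v)$;*
2. *every $\kappa(r)$-needle variation of size at most $L$ satisfies $J(u)\ge J(v)-C|x_0|^2L^{\mu(r)}$, where $C$ depends only on $r$ and the horizon.*

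*Proof.* See Appendix A.1. ∎

With few inputs, fewer needles may suffice. Let $\kappa(r,M)$ be the least $k$ such that every problem with $M$ inputs that satisfies Assumptions 1 and 2, and either (A) or (B), admits a $k$-needle variation with $J(u)<J(v)$.

**Theorem 3.** *Let $r\ge3$ and $M\ge2$. If $M\ge r-1$, then $\kappa(r,M)=2r-4$. In all cases,*
$$
r-2-\Big\lceil\frac{r-3}{M}\Big\rceil\;\le\;\kappa(r,M)\;\le\;2\Big(r-\Big\lceil\frac{r-1}{M}\Big\rceil\Big).
$$

*Proof.* See Appendix A.2. ∎

## 4 Control Synthesis

The candidates of Definition 2 depend only on $r$, $M$ and $L$. A controller can therefore search among them without computing any Lie bracket.

### 4.1 Algorithmic Description

Let $g=0$, and let $V$ be a smooth objective on the open collision-free set $\mathcal X_{\rm free}\subset\mathbb R^N$. Fix a sampling period $T$ and a number $L_0>0$.

**Algorithm 1.** At time $jT$, with state $x_j$:

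1. Set $L_j=\min\{L_0,|DV(x_j)|\}$.
2. Among the candidates at level $L_j$, choose $\mathbf w=(w_1,\dots,w_k)$ to minimize $V(E_{\mathbf w}(x_j))$. This takes finitely many one-dimensional minimizations.
3. Apply the controls $kw_1/T,\dots,kw_k/T$ in order, each for time $T/k$.

### 4.2 Convergence in the Presence of Obstacles

**Theorem 4.** *Let $g=0$ and let the $h_i$ be smooth. Suppose that $K=\{x\in\mathcal X_{\rm free}:V(x)\le V(x_0)\}$ is compact and that $\mathcal B_r$ spans $\mathbb R^N$ on $K$. Given $T,U>0$, the following hold for all sufficiently small $L_0$.*

1. *Algorithm 1 uses at most $\kappa(r)$ constant controls per period, each of norm at most $U$.*
2. *The trajectory stays in $\mathcal X_{\rm free}$, and its distance to the set of critical points of $V$ in $K$ tends to zero.*
3. *If $x^*$ is the only critical point in $K$, then $x(t)\to x^*$. If also $D^2V(x^*)$ is positive definite, then $|x(t)-x^*|=O(t^{-1/\mu(r)})$.*

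*Proof.* By compactness, the hypothesis of Proposition 3 holds on all of $K$ with a single $\theta$. Writing $\mu=\mu(r)$, we obtain by induction that $x_j\in K$ and
$$
V(x_{j+1})\le V(x_j)-c\,|DV(x_j)|^2L_j^{\mu}.\tag{13}
$$
The controls have norm at most $\kappa(r)L_0/T$. During the $j$th period the state stays within $CL_j$ of $x_j$. For small $L_0$, this gives the input bound and keeps the state in $\mathcal X_{\rm free}$.

Summing (13) shows that $DV(x_j)\to0$, and hence $L_j\to0$. Compactness then gives convergence to the critical set, and so to $x^*$ when that point is unique.

For the rate, put $\Delta_j=V(x_j)-V(x^*)$. For large $j$, the quantities $\Delta_j$, $|x_j-x^*|^2$ and $L_j^2=|DV(x_j)|^2$ are comparable. Thus $\Delta_{j+1}\le\Delta_j-c\Delta_j^{1+\mu/2}$. Unless the state reaches $x^*$ and stays there, this implies
$$
\Delta_{j+1}^{-\mu/2}\ge\Delta_j^{-\mu/2}+c\mu/2 .
$$
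Hence $\Delta_j=O(j^{-2/\mu})$, and both $|x_j-x^*|$ and $L_j$ are $O(j^{-1/\mu})$. ∎

Uniqueness of the critical point is a real restriction, since obstacles can force saddle points (Rimon and Koditschek, 1992).

### 4.3 Comparison to Commutator Variations

| Bracket length $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Pieces in a nested commutator | 4 | 10 | 22 | 46 | 94 |
| Needles $\kappa(r)$ | 2 | 2 | 4 | 6 | 8 |
| Exponent $\mu(r)$ | 2 | 4 | 4 | 6 | 8 |

A commutator uses one input at a time and gives a decrease of order $L^r$. The lists (5) combine inputs and match that order for $r=2$ and $r=4$. For other $r$ their guaranteed decrease is smaller, and by Theorem 2 this loss is unavoidable with $\kappa(r)$ needles. The saving concerns switching rather than computation, because the set $\mathcal A$ grows rapidly with $r$.

Estimate (12) also gives the amplitudes. If $v$ is constant near $\tau$, one may take $\lambda$ to be a small multiple of $L^{\mu(r)-1}$. For $r=2$, the amplitudes then stay bounded and the decrease is of order $\lambda^2$. This is the second-order descent sought by Mamakoukas et al. (2018). For $r\ge3$, the amplitudes in the proof of Theorem 1 grow as $L\to0$.

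## 5 Examples

The three examples below are solved exactly.

### 5.1 Kinematic Differential Drive

After a linear change of inputs, the differential drive is
$$
\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2 .
$$
It has step two. Take $v=0$, $l=m=\frac12|x|^2$ and the initial state $(0,y_0,0)$ with $0<|y_0|\le1$.

Along one needle, $(x_2-y_0)\cos(x_3/2)=x_1\sin(x_3/2)$. If $|x_3|\le\pi/2$, then $|x_2-y_0|\le|x_1x_3|$, and so
$$
|x|^2-y_0^2\ge x_1^2+x_3^2-2|y_0||x_1x_3|\ge0 .
$$
If $|x_3|>\pi/2$, then $|x|^2>1\ge y_0^2$. No single needle lowers the cost. By Theorem 1, two needles do.

### 5.2 Chained Form

Let $h_1=\partial_1+\sum_{i=2}^{N-1}x_i\partial_{i+1}$ and $h_2=\partial_2$. The step is $N-1$, but $h_1$ and the fields $\operatorname{ad}_{e_1}^jh_2=(-1)^j\partial_{j+2}$ already span $\mathbb R^N$.

By (3), if $DW(\xi)\ne0$, then $G(a;b)<0$ for some $b$ and some arbitrarily small $a$. The list $(a+sb,-a)$ lowers $W$ for small $s>0$. So two needles suffice for this system in every dimension, far fewer than the worst case.

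### 5.3 Systems with Drift

Neither condition on the cost in (B) can be dropped. Consider
$$
\dot x_1=\beta+x_2,\qquad \dot x_2=u,\qquad l=\tfrac12|x|^2 ,
$$
for which $h$ and $[g,h]$ span $\mathbb R^2$. The cost is convex in $u$, and its gradient at $v$ is $\rho_2$. A default control with $\rho_2\equiv0$ is therefore a global minimizer. Direct substitution in (2) gives two such cases.

- Let $\beta=0$, $m=\frac12x_1^2+\frac12(x_1+x_2)^2$ and $x(t)=(e^{-t},-e^{-t})$. Then $\rho=(e^{-t},0)$. At the final state $Dm\neq0$, but $Dl$ is not a multiple of $Dm$.
- Let $\beta=1$, $m=l$ and $x(t)=(\sinh(t-t_f),\,\cosh(t-t_f)-1)$. Then $\rho=(-x_2,0)$. The costs are proportional, but $Dm(x(t_f))=0$.

Neither trajectory is the unconstrained minimizer $x\equiv0$, yet no control improves on it.

## 6 Conclusion

For smooth control-affine systems of step at most $r$ with unconstrained inputs, $\max\{2,2r-4\}$ needles lower the cost whenever the cost gradients do not vanish identically along the default trajectory. No smaller number gives this guarantee, and $\mu(r)$ is the best exponent of descent for that number. Under condition (B), the guarantee extends to brackets with one drift factor.

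Two questions remain open. One is the exact value of $\kappa(r,M)$ for $M<r-1$. The other is the corresponding count for systems with drift whose inputs are saturated, or whose controllability depends on brackets with several drift factors.

## Appendix A Derivations and Proofs

### A.1 Proof of Theorem 2

In each system below, the last coordinate is called $z$, and the initial state is $x_0=(0,\dots,0,z_0)$ with $z_0\ne0$. The default trajectory is constant, so (A) and (B) hold once the step is shown to be at most $r$. It is enough to bound $|x(t)|^2-z_0^2$ from below at each time $t$.

**Case 1: $r=2,3$.** On $\mathbb R^3$, with state $(y_1,y_2,z)$, take
$$
\dot y=u,\qquad \dot z=y_1^{r-2}(y_1u_2-y_2u_1).
$$
Here $[h_1,h_2]=r\,y_1^{r-2}\partial_z$, and for $r=3$ we have $[h_1,[h_1,h_2]]=3\partial_z$. The step is therefore at most $r$.

During a first needle, $y$ is parallel to $u$, so $z=z_0$. This proves part 1.

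For two needles, let $w_1,w_2$ be the integrals of $u$ over them up to time $t$, so that $y(t)=w_1+w_2$. During the second needle, $y_1u_2-y_2u_1=\det(w_1,u)$ is constant. Its integral is $\det(w_1,w_2)=\det(w_1,y(t))$. Hence $|z(t)-z_0|\le L^{r-1}|y(t)|$, and
$$
|x|^2-z_0^2\ge|y|^2-2|z_0|L^{r-1}|y|\ge-z_0^2L^{2r-2}.
$$
This proves part 2.

**Case 2: $r\ge4$.** Put $n=r-1$. For $y\in\mathbb R^n$ and $\omega\in\bigwedge^2\mathbb R^n$, define $P(y,\omega)\in\bigwedge^n\mathbb R^n\cong\mathbb R$ by
$$
P=\omega^{n/2}\quad(n\text{ even}),\qquad P=y\wedge\omega^{(n-1)/2}\quad(n\text{ odd}),
$$
where powers are exterior powers. The state is $x=(\eta,\omega,z)\in\mathbb R^n\times\bigwedge^2\mathbb R^n\times\mathbb R$. With $y_i=\arctan\eta_i$ and $\chi=1/(1+|\eta|^2)$, the dynamics are
$$
\dot y=\chi u,\qquad \dot\omega=\chi\,y\wedge u,\qquad \dot z=\chi\,P(y,\omega)\,u_1.\tag{14}
$$
The first equation means $\dot\eta_i=\chi(1+\eta_i^2)u_i$. The system is analytic. It is triangular and satisfies $|\dot\eta|\le|u|$, so its solutions exist for all time.

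*The step.* By the Leibniz rule, multiplying all control fields by a positive function does not change the pointwise span of $\mathcal B_r$. We may therefore compute in the coordinates $(y,\omega,z)$ with $\chi$ replaced by $1$.

For $i<j$ we have $[h_i,h_j]=2\partial_{\omega_{ij}}$ modulo $\partial_z$. Thus $\mathcal B_2$ spans modulo $\partial_z$, and it remains to obtain $\partial_z$. Since $[h_2,h_3]=2\partial_{\omega_{23}}$ exactly,
$$
[h_1,[h_2,h_3]]=-2\,(\partial_{\omega_{23}}P)\,\partial_z .\tag{15}
$$
For any function $F(y,\omega)$ we have $[[h_i,h_j],F\partial_z]=2(\partial_{\omega_{ij}}F)\partial_z$. Also $[h_i,y_i\partial_z]=\partial_z$.

The monomials of $P$ correspond to the partitions of $\{1,\dots,n\}$ into pairs, with one singleton when $n$ is odd. Each has a nonzero coefficient. Choose a partition containing $\{2,3\}$. Bracket (15) with $[h_i,h_j]$ for every other pair $\{i,j\}$, and finally with $h_i$ for the singleton $\{i\}$, if there is one. The result is a nonzero constant multiple of $\partial_z$. Its length is $3+(n-2)=r$.

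The estimates on $z$ rest on the following lemma.

**Lemma 1.** *Let $\alpha_1,\beta_1,\dots,\alpha_\nu,\beta_\nu\in\mathbb R^n$ have norm at most $\ell$, and put $\omega=\sum_j\alpha_j\wedge\beta_j$. For $1\le s\le\nu$, the exterior product of any $\nu+s$ of these vectors has norm at most $C\ell^{\nu-s}|\omega|^s$, where $C$ depends only on $\nu$ and $n$. For $s>\nu$, every such product is zero.*

*Proof.* If $s>\nu$, some vector is repeated. Otherwise, let $\bar\alpha_j,\bar\beta_j$ be a basis of $\mathbb R^{2\nu}$ and put $\bar\omega=\sum\bar\alpha_j\wedge\bar\beta_j$. The linear Lefschetz theorem (Huybrechts, 2005, Proposition 1.2.30) states that multiplication by $\bar\omega^s$ is a bijection
$$
\textstyle\bigwedge^{\nu-s}\mathbb R^{2\nu}\longrightarrow\bigwedge^{\nu+s}\mathbb R^{2\nu}.
$$
So each product of $\nu+s$ basis vectors equals $\bar\omega^s\wedge\zeta$ for a fixed $\zeta$ of degree $\nu-s$. Apply the homomorphism of exterior algebras given by $\bar\alpha_j\mapsto\alpha_j$ and $\bar\beta_j\mapsto\beta_j$. It sends $\bar\omega$ to $\omega$, and $\zeta$ to an element of norm at most $C\ell^{\nu-s}$. ∎

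*Reduction to a polygon.* Fix a $k$-needle variation of size at most $L$, with $k\le2r-4$, and a time $t$. Each needle moves $y$ along a straight segment of the cube $(-\pi/2,\pi/2)^n$. Up to time $t$, the curve $y$ is therefore a polygon with vertices $q_0=0,q_1,\dots,q_k=y(t)$, where segments of length zero are allowed. Its length $\ell$ satisfies
$$
\ell\le\min\{L,\;k\pi\sqrt n\}.\tag{16}
$$
Integrating (14) gives $\omega(t)=\sum_{i=0}^{k-1}q_i\wedge q_{i+1}$.

Let $\Delta$ be the largest norm of an exterior product of $n$ vertices. At any earlier time, $y$ is a convex combination of two vertices, and $\omega$ is a combination of the $q_i\wedge q_{i+1}$ with coefficients in $[0,1]$. Thus $|P|\le C\Delta$ along the polygon, and
$$
|z(t)-z_0|=\Big|\int P\,dy_1\Big|\le C\ell\Delta.\tag{17}
$$
From now on, $y,\omega,z$ denote the values at time $t$. Since $|\eta|\ge|y|$,
$$
|x(t)|^2-z_0^2\ge|y|^2+|\omega|^2-2|z_0|\,|z-z_0|.\tag{18}
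$$

*Part 1.* Let $k=2r-5=2\nu+1$, so that $\nu=r-3$ and $n=\nu+2$. Grouping consecutive terms gives
$$
\omega=\sum_{j=1}^\nu\alpha_j\wedge\beta_j,\qquad \alpha_j=q_{2j},\quad \beta_j=q_{2j+1}-q_{2j-1}.
$$
The odd vertices are $q_{2j-1}=y-\sum_{i\ge j}\beta_i$. A product of $n$ vertices therefore expands into boundedly many terms of two kinds:

- products of $\nu+2$ of the vectors $\alpha_j,\beta_j$;
- $y$ times a product of $\nu+1$ of them.

By (16), $\ell$ is bounded in terms of $r$ alone. Lemma 1 gives $\Delta\le C(|\omega|^2+|y||\omega|)$, and (17) yields
$$
|z-z_0|\le C_r\big(|y|^2+|\omega|^2\big),
$$
with $C_r$ independent of the variation. If $|z_0|\le1/(2C_r)$, the right side of (18) is nonnegative at every time. Hence $J(u)\ge J(v)$.

*Part 2.* Let $k=2r-4=2\nu$, so that $\nu=r-2$ and $n=\nu+1$. Now
$$
\omega=\sum_{j=1}^\nu\alpha_j\wedge\beta_j,\qquad \alpha_j=q_{2j-1},\quad\beta_j=q_{2j}-q_{2j-2},
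$$
and $q_{2j}=\sum_{i\le j}\beta_i$. Lemma 1 gives $\Delta\le C\ell^{\nu-1}|\omega|$. By (16) and (17), $|z-z_0|\le CL^{r-2}|\omega|$. Then (18) gives
$$
|x(t)|^2-z_0^2\ge|\omega|^2-2C|z_0|L^{r-2}|\omega|\ge-C^2z_0^2L^{2r-4}.
$$
Integrating over the horizon and adding the terminal cost proves part 2. ∎

### A.2 Proof of Theorem 3

The equality for $M\ge r-1$ follows from Theorems 1 and 2, after adding zero control fields to the system of Theorem 2.

For the two bounds, identify words over $\{1,\dots,M\}$ with basis tensors. A *fall* in a word is a position where a letter is followed by a smaller letter.

*Upper bound.* Put $d'=r-\lceil(r-1)/M\rceil$. A strictly decreasing run has at most $M$ letters. So a word of length $q\le r-1$ has at most $q-\lceil q/M\rceil\le d'-1$ falls. Cutting at the falls splits it into at most $d'$ nondecreasing runs.

Sum over all permutations of positions within each run. The sum is a positive multiple of the word, plus lexicographically later words. By polarization, it is also a linear combination of tensors $a_1^{\otimes n_1}\otimes\dots\otimes a_{d'}^{\otimes n_{d'}}$ with $n_{d'}\ge1$. Downward induction in lexicographic order shows that these tensors span all tensors of degree $q$, for $1\le q\le r-1$.

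Proposition 2 therefore holds with $d'$ in place of $d$. Repeat the proof of Proposition 3 with $d'$, using $\Lambda=1$ and $s=\gamma|p|\epsilon^{r-1}$. This gives a decrease of order $L^{2r-2}$ with at most $2d'$ entries. The proof of Theorem 1 then gives $\kappa(r,M)\le2d'$.

*Lower bound.* Let $\beta$ consist of the first $r-3$ letters of the periodic word $M,M-1,\dots,1,M,M-1,\dots$, and put $\alpha=1\,1\,\beta\,M$. This word has length $r$ and exactly
$$
k=r-3-\lceil(r-3)/M\rceil
$$
falls. We show that $k$ needles can fail. We may assume $k\ge1$.

The word $\alpha$ is lexicographically smaller than each of its nonempty proper suffixes, so it is a Lyndon word. For every Lyndon word there is a Lie polynomial equal to that word plus a combination of later words of the same length (Reutenauer, 1993, Theorem 5.1). Let $\Pi$ be this polynomial for $\alpha$.

Partition the positions $1,\dots,r$ into the maximal strictly decreasing runs $R$ of $\alpha$. Define a linear functional on tensors of degree $r$ by
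$$
F(b_1\otimes\dots\otimes b_r)=\prod_R\det\big[(b_i)_{\alpha_j}\big]_{i,j\in R}.
$$
Then $F(\alpha)=1$. Any other word on which $F$ is nonzero arises by permuting letters within these runs, so it precedes $\alpha$. Hence $F(\Pi)=1$.

The functional $F$ vanishes whenever $b_i=b_{i+1}$ at a fall $i$ of $\alpha$. A tensor $w_1^{\otimes n_1}\otimes\dots\otimes w_k^{\otimes n_k}$ has at most $k-1$ boundaries between blocks, so some fall lies inside a block. Thus $F$ vanishes on the degree-$r$ part of $e^{w_1}\cdots e^{w_k}$ for all $w_1,\dots,w_k\in\mathbb R^M$.

Let $\mathfrak n$ be the Lie algebra generated by $\mathbb R^M$ in the tensor algebra truncated above degree $r$. On the group $\exp\mathfrak n$, consider $\dot S=Su$ with $S(t_o)=1$ and $v=0$. This system has step at most $r$ everywhere. Under a $k$-needle variation, $S(t)$ always has the form $e^{w_1}\cdots e^{w_k}$.

Write $S=\exp\zeta$, and let the subscript $r$ denote the part of degree $r$. Since $F(\Pi)\ne0$, we can choose graded linear coordinates on $\mathfrak n$ whose last member is $F(\zeta_r)$. The function $z=F(S_r)$ differs from $F(\zeta_r)$ by a polynomial in the coordinates of lower degree. Replacing the last coordinate by $z$ therefore gives global coordinates $x\in\mathbb R^N$, in which the initial state is $0$.

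Take a target $x_d\neq0$ on the $z$-axis and $l=m=\frac12|x-x_d|^2$. Condition (A) holds. Every $k$-needle variation keeps $z\equiv0$, so $|x(t)-x_d|\ge|x_d|$ for all $t$, and the cost does not decrease. Hence $\kappa(r,M)\ge k+1$. ∎
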